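# Dimension-Free Estimation Contracts for List-Decodable Rotation Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotation search is linear regression with an unknown that is constrained to be a rotation. Guarantees for the regime with a majority of adversarial outliers have been adapted from regression and make little use of this constraint. We ask whether the constraint changes which problems can be list-decoded, and at what cost. Let $\alpha$ be the inlier rate and $d$ the dimension. We prove three results.

1. For regression, a list of size independent of $d$ requires, in general, that every hyperplane contain less than an $\alpha$ fraction of the inliers. For rotations, any fraction bounded away from one suffices, and no sum-of-squares certificate is needed.
2. For Gaussian inliers in high dimension, the smallest list that achieves error $K$ times the noise level has size
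$$\exp\Theta\Big(\ln\frac1\alpha+\frac{\ln^2(1/\alpha)}{\ln K}\Big).$$
Without the constraint, the size is at least exponential in $1/(K\alpha)^2$.
3. Such a list can be computed in polynomial time per entry from $O(Kd)$ inliers.

## 1 Introduction

Rotation search, also called the Wahba or orthogonal Procrustes problem, asks for a rotation $R^\circ\in\mathrm{SO}(d)$ given pairs of vectors that satisfy
$$b_i=R^\circ a_i+\epsilon_i ,\tag{1}$$
where the noise $\epsilon_i$ has size at most $\bar c$. The case $d=3$ arises in attitude estimation and image stitching. Large $d$ arises in shape matching and in the alignment of word embeddings [5].

**List-decodable estimation.** Suppose that only a fraction $\alpha<1/2$ of the pairs obey (1) and that an adversary chooses the others. No single estimate is then reliable. One asks instead for a short list containing an estimate close to $R^\circ$. Carlone [1] calls conditions on the inliers that ensure such a guarantee an *estimation contract*.

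**The regression lens.** The contract in [1] treats (1) as a linear model and adapts the analysis of list-decodable regression in [2]. It assumes *certifiable anti-concentration*: a sum-of-squares proof that few inliers lie near any hyperplane. The domain of the unknown enters the error bound only through its radius, and [1] asks whether it could be used to tighten the bound.

An analysis that ignores the domain inherits three barriers from regression:

- The fraction of inliers on a hyperplane must be below $\alpha$ [2].
- Short lists have error about $\bar c/\alpha$ [4].
- Statistical query algorithms have complexity $d^{\Omega(1/\sqrt\alpha)}$ [4].

**Question and contribution.** Do these barriers exist for rotations at all? If not, how many hypotheses does rotation search need when the dimension is unrestricted?

We show that rotation search avoids all three barriers, and we determine the list size up to a constant factor in the exponent. In the table, $\ell=\ln(1/\alpha)$, $\rho$ is the largest fraction of inliers on a hyperplane, $L$ is the list size, and $d$ is large. The last two rows concern Gaussian inliers and small noise.

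| | Unconstrained matrix | Rotation (this paper) |
|---|---|---|
| $L$ independent of $d$, no noise | needs $\rho<\alpha$ | any fixed $\rho<1$ |
| $\ln L$ for error $K\bar c$, $K\ll1/\alpha$ | $\Omega(1/(K\alpha)^2)$ | $\Theta(\ell+\ell^2/\ln K)$ |
| Error with $L\le2/\alpha$ | $\Omega\big(\bar c/(\alpha\sqrt\ell)\big)$ | $O(\bar c\,\alpha^{-1/2-\varepsilon})$ |

In particular, the error can be $O(\bar c)$ at every outlier rate. This takes $(1/\alpha)^{\Theta(\ln(1/\alpha))}$ hypotheses, so a list of size $\mathrm{poly}(1/\alpha)$ cannot achieve it. Our running times are polynomial in the dimension and the number of measurements, with an exponent that does not depend on $\alpha$.

The upper bounds come from the fact that rotations preserve inner products. Two measurements can therefore contradict each other, whereas any $d$ generic measurements are consistent with some matrix. The lower bounds come from small rotations of an $m$-dimensional subspace. These have about $m^2/2$ degrees of freedom, while a measurement reveals only $m$ numbers.

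**Paper structure.** Section 2 reviews related work and Section 3 states the problem. Sections 4 and 5 treat noiseless and noisy inliers. Section 6 discusses extensions and Section 7 concludes. The longer proofs are in the appendices.

## 2 Related Work

**Rotation search in robotics and vision.** RANSAC needs an outlier-free sample of $d-1$ pairs, and hence about $\alpha^{-(d-1)}$ trials. Pairwise consistency tests are a standard way to prune outliers in three dimensions [6, 7]. In general dimension, Amir et al. [5] prove exact recovery when the inliers dominate the outliers in every direction. Orozco Bohorquez et al. [8] and Wu et al. [9] tolerate a majority of outliers, but the outliers are random. The method of [9], like ours, compares the two Gram matrices. We are not aware of earlier dimension-free list-size bounds that exploit orthogonality against an adversarial majority.

**List-decodable estimation in robust statistics.** Efficient list-decodable regression originates in [2, 3]. The inliers in (1) also lie near a subspace of $\mathbb R^{2d}$, which suggests list-decodable subspace recovery [10]. The high-accuracy guarantee of [10] again assumes certifiable anti-concentration. The left column of the table is essentially due to [2, 4]; Proposition 8 transfers it to our model. We use two standard tools from this literature: weights with spectrally bounded second moments, and reduction of a list by covering (see, e.g., [11, 4]).

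**Sampling in graphs and codes.** Arora et al. [12] and Balcan et al. [13] find a community in a graph by sampling a few of its members and letting them vote, at quasi-polynomial cost. Our sampling step follows their idea. In the noiseless case, their technique together with Lemma 2 would already give a quasi-polynomial bound, which Theorem 3 sharpens. With noise, the gap between members and non-members that they assume is absent, and further arguments are needed. Bounding a list through the output probabilities of a randomized decoder is an argument used in [14].

## 3 Estimation Contracts: Problem Statement

**Notation.** We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. The symbols $\mathbb E_i$ and $\mathbb P_i$ refer to a uniformly random inlier $i$. Running times count arithmetic operations.

**Problem 1 (List-decodable rotation search).** We are given $\alpha$, $\bar c$, and $n$ pairs $(a_i,b_i)\in\mathbb R^d\times\mathbb R^d$. An unknown set $\mathcal I$ of $t=\alpha n$ inliers satisfies (1) with $\mathbb E_i\|\epsilon_i\|^2\le\bar c^2$. The other pairs are arbitrary. Return a list of rotations. The *error* of the list is the smallest value of $\|R-R^\circ\|_F$ among its entries.

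**Definition 1 (Anti-concentration).** Let $0<\rho<1$ and $0<\delta\le1$. The inliers are *$\rho$-anti-concentrated* if $\mathbb P_i(\langle a_i,v\rangle=0)\le\rho$ for every unit vector $v$. They are *$(\delta,\rho)$-anti-concentrated* if $\mathbb P_i(|\langle a_i,v\rangle|<\delta)\le\rho$ for every unit vector $v$.

Define the observable discrepancies $g_{ij}$ and the unobservable residuals $r_j$ by
$$g_{ij}=\langle b_i,b_j\rangle-\langle a_i,a_j\rangle,\qquad r_j=(R^\circ)^{\mathsf T}b_j-a_j .$$
Note that $\|r_j\|=\|b_j-R^\circ a_j\|$. Substituting (1) into $g_{ij}$ gives the identity on which our upper bounds rest.

**Lemma 2 (Inliers probe residuals).** For every inlier $i$ and every $j\in[n]$,
$$g_{ij}=\langle a_i,r_j\rangle+\langle\epsilon_i,b_j\rangle .\tag{2}$$

Thus one inlier supplies a noisy linear measurement of every residual, before any estimate of $R^\circ$ is available.

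## 4 Estimation Contract for Noiseless Inliers

We begin with $\bar c=0$. The estimator builds a maximal consistent set in random order.

**Algorithm 1 (Random pivoting).**

1. Set $S=\{j:g_{jj}=0\}$.
2. While $S$ contains a pair with nonzero discrepancy, draw a *pivot* $i$ uniformly from $S$ and replace $S$ by $\{j\in S:g_{ij}=0\}$.
3. If $Ra_j=b_j$, $j\in S$, has a unique solution and it is a rotation, return it.

A run takes $O(n^2d)$ operations in expectation.

**Theorem 3 (Noiseless contract).** Suppose that $\bar c=0$ and that the inliers are $\rho$-anti-concentrated. Then Algorithm 1 returns $R^\circ$ with probability at least $1/\Lambda$, where
$$\Lambda=\prod_{k\ge0}\Big(1+\frac{1-\alpha}{\alpha}\rho^k\Big),\qquad \ln\Lambda\le\ell+\frac{\ell^2/2+2}{\ln(1/\rho)} .$$
Hence $\lceil5\Lambda\rceil$ runs find $R^\circ$ with probability at least $0.99$. For any measurement set, at most $\Lambda$ rotations satisfy the hypothesis. If $\rho\le\alpha$, then $\Lambda\le e/\alpha$.

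*Proof.* Let $B=\{j\in S:r_j\neq0\}$ and $x=|B|/t$. Initially $x\le(1-\alpha)/\alpha$. Until a pivot is drawn from $B$, the set $S$ contains every measurement with zero residual.

**(i) An inlier pivot shrinks $B$.** By (2), an element $j\in B$ survives the inlier pivot $i$ only if $\langle a_i,r_j\rangle=0$. After a uniformly random inlier pivot, the new value $x'$ therefore satisfies $\mathbb E x'\le\rho x$.

**(ii) With probability at least $1/\Lambda$, no pivot lies in $B$.** Let $f(x)=\prod_{k\ge0}(1+\rho^kx)^{-1}$. This function is decreasing and log-convex, hence convex, and $f(\rho x)=(1+x)f(x)$.

We claim that, from any state reached without a pivot in $B$, the next $N$ pivots avoid $B$ with probability at least $f(x)$. This is clear if $N=0$ or the loop has stopped. Otherwise, let $z$ be the number of outliers with zero residual. Pivoting on one of them does not increase $x$. By induction on $N$, step (i), and Jensen's inequality, the probability is at least
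$$\frac{z f(x)+t f(\rho x)}{z+t+tx}=f(x).$$
Now let $N\to\infty$.

**(iii) Conclusion.** The loop stops almost surely. If no pivot was in $B$, the final set contains $\mathcal I$, and each of its elements is consistent with all inliers. Since $\rho<1$, this forces $B=\emptyset$. The inliers span $\mathbb R^d$, so the output is $R^\circ$. Distinct outputs are disjoint events, which gives the bound on the number of rotations.

The factor $k=0$ in $\Lambda$ equals $1/\alpha$. The logarithm of the product of the other factors is at most
$$\frac1{\ln(1/\rho)}\int_{-\infty}^{\ell}\ln(1+e^u)\,du ,$$
and $\ln(1+e^u)\le\max(u,0)+e^{-|u|}$. The same logarithm is also at most $\frac{1-\alpha}{\alpha}\cdot\frac{\rho}{1-\rho}$, which is at most $1$ when $\rho\le\alpha$. ∎

For example, suppose that every $d$ inliers are linearly independent, so that $\rho<d/t$. If $t\ge2d$, the list size depends only on $\alpha$. If $t\ge d\,n^{\varepsilon}$, the total time is $n^{O(1/\varepsilon)}$, even when the inlier rate tends to zero.

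The next result shows that the quasi-polynomial growth is necessary. Its proof is in Appendix A.

**Proposition 4 (Noiseless lower bound).** Let $m,q\ge2$ and $M\ge1$ be integers. There is a measurement set in dimension $mM$ on which $q^{Mm(m-1)/2}$ rotations satisfy the hypothesis of Theorem 3, with
$$\alpha\ge(2mq^2)^{-m},\qquad \rho=1-\frac{1-1/q}{M}.$$

For $M=1$ and $q\ge2m$, the logarithm of this count is at least $\ell^2/(36\ln(1/\rho))$, matching Theorem 3 up to a constant factor. Taking $q=2$ and $M$ large shows that exponential dependence on $1/(1-\rho)$ is also necessary.

## 5 Estimation Contracts for Noisy Inliers

### 5.1 A Deterministic Contract

Noise creates two difficulties.

- An outlier $b_j$ aligned with the inlier noise can make the two terms in (2) cancel. It then passes every test despite having a large residual.
- Outliers with moderately small residuals survive the tests and may outnumber the inliers by a factor $1/\alpha$.

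We address both by minimizing the worst residual over weightings with bounded second moments. For $S\subseteq[n]$, let
$$W(S)=\Big\{w\in[0,1]^S:\ \sum_jw_j\le t,\ \ \sum_jw_ja_ja_j^{\mathsf T}\preceq tI,\ \ \sum_jw_jb_jb_j^{\mathsf T}\preceq tI\Big\},$$
$$\Phi_S(Y)=\max_{w\in W(S)}\ \frac1t\sum_{j\in S}w_j\|b_j-Ya_j\| .$$
The function $\Phi_S$ is convex and $1$-Lipschitz in Frobenius norm, and evaluating it is a semidefinite program. The ellipsoid method therefore minimizes it over a ball, to a prescribed accuracy, in polynomial time.

Given $\bar c>0$, $\delta$, and $\rho$, set
$$\gamma=1-\rho,\qquad \eta=\Big(\frac{\gamma\delta}{16}\Big)^2,\qquad \tau=\frac{32\,\bar c}{\gamma^{3/2}\delta\rho^{1/4}},$$
$$\Delta=\frac{17\tau}{\gamma\delta^2},\qquad k=\Big\lceil\frac{8\ln(8/(\alpha\eta))}{\ln(1/\rho)}\Big\rceil .$$

**Algorithm 2 (Voting and refinement).** Repeat the following $\lceil10\alpha^{-k}\rceil$ times.

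1. Draw $k$ pivots independently and uniformly from $[n]$.
2. Let $S$ consist of those $j$ for which $|g_{ij}|>\tau$ holds for at most $\gamma k/8$ of the pivots $i$.
3. Set $X=0$ and $D=\sqrt d$. While $D\ge\Delta$:
   - let $S'=\{j\in S:\|b_j-Xa_j\|\le4D/\sqrt\gamma\}$;
   - replace $X$ by a minimizer of $\Phi_{S'}$ over $\{\|Y\|_F\le\sqrt d\}$, up to additive error $\bar c$;
   - halve $D$.
4. Add to the list a rotation nearest to $X$ in Frobenius norm.

**Theorem 5 (Noisy contract).** Suppose that the inliers are $(\delta,\rho)$-anti-concentrated and that the data are scaled so that
$$\mathbb E_i\,a_ia_i^{\mathsf T}\preceq I,\qquad\mathbb E_i\,b_ib_i^{\mathsf T}\preceq I .\tag{3}$$
With probability at least $0.99$, the list returned by Algorithm 2 has error at most
$$\frac{1088\,\bar c}{(1-\rho)^{5/2}\,\rho^{1/4}\,\delta^{3}} .$$
Each entry is computed in time polynomial in $n$, $d$, and $\ln(2+1/\bar c)$.

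The error does not depend on $\alpha$, $n$, or $d$, and the list size does not depend on $n$ or $d$. No relation between $\rho$ and $\alpha$ is assumed. The proof is in Appendix B.

### 5.2 The Optimal Trade-off for Gaussian Inliers

In the *Gaussian model*, the inlier vectors $a_i$ are independent $\mathcal N(0,I_d)$. After seeing them, the adversary chooses the outliers, the order of the measurements, and noise satisfying
$$\|\epsilon_i\|\le\bar c,\qquad \mathbb E_i\,\epsilon_i\epsilon_i^{\mathsf T}\preceq I .$$
The second condition says that the noise is no stronger than the signal in any direction. It is automatic when $\bar c\le1$.

**Theorem 6 (Optimal list size).** There is an absolute constant $C$ such that the following holds in the Gaussian model for all $\alpha\le1/16$, $K\ge C$, and $\bar c>0$.

(a) If $t\ge CKd$, Algorithm 2 achieves error at most $K\bar c$ with probability at least $0.9$, using a list of size $L$ with
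$$\ln L\le C\Big(\ell+\frac{\ell^2}{\ln K}\Big).$$

(b) Let $\bar c\le K^{-2}$ and $d\ge1+\log_2(1/\alpha)$, and let $t$ be arbitrary. Suppose that an estimator returns at most $L$ hypotheses and achieves error at most $K\bar c$ with probability at least $1/2$, for every $R^\circ$ and every adversary. Then
$$\ln L\ge\frac1C\Big(\ell+\frac{\ell^2}{\ln K}\Big).$$

Part (b) places no restriction on running time. Up to the constant in the exponent, efficiency therefore costs nothing in list size. At the price of a larger error, the list can be reduced to the optimal order $1/\alpha$.

**Corollary 7 (Short lists).** In Theorem 6(a), suppose also that $t\ge Cd/\alpha^2$. The list can be pruned to at most $2/\alpha$ entries, with error at most $70K\bar c/\sqrt\alpha$ and the same success probability.

Taking $K=\max(C,\alpha^{-\varepsilon})$ with $0<\varepsilon<1/2$ gives error $O(\bar c\,\alpha^{-1/2-\varepsilon})$ after $\alpha^{-O(1/\varepsilon)}$ repetitions. The upper bounds are proved in Appendix C and the lower bound in Appendix D.

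### 5.3 Dropping the Domain Constraint

For comparison, we restate the obstructions of [2, Theorem 6.1] and [4, Theorem 2.4] in our model. The proof is in Appendix E.

**Proposition 8 (Unconstrained unknown).** Allow $R^\circ$ to be any $d\times d$ matrix.

(a) For each integer $q\ge2$, there is a measurement set on which $d$ matrices satisfy the hypothesis of Theorem 3 with $\alpha=\rho=1/q$.

(b) In the Gaussian model with $\alpha\le1/40$ and $0<\bar c\le1$, achieving error $K\bar c$ with probability $1/2$ requires
$$L\ge0.4\,\min\Big\{d,\ \Big\lfloor\tfrac12\exp\frac{1}{3200K^2\alpha^2}\Big\rfloor\Big\}.$$

## 6 Extensions and Open Problems

**Extension to point cloud registration.** Suppose that (1) also contains an unknown translation. Assume that both inlier clouds have covariance at most $I$. Assume also that every slab of half-width $\delta$, centered or not, contains at most a $\rho$ fraction of the inlier vectors $a_i$.

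The $n^2$ pairs $\big((a_i-a_j)/\sqrt2,\ (b_i-b_j)/\sqrt2\big)$ then satisfy the hypotheses of Theorem 5 with parameters $\alpha^2$, $\delta/\sqrt2$, $\rho$, and $\bar c$. These are the translation-invariant measurements of [7]. The rotation in a registration problem therefore has a dimension-free contract of the same form.

**Open problems.** The constants in the exponents of Theorem 6 do not match. For lists of size $2/\alpha$, we know only that the best error lies between $\bar c\,\alpha^{-c}$, for an absolute $c>0$, and $\bar c\,\alpha^{-1/2}$, up to constant factors. Our thresholds are chosen to simplify the proofs, and we have not evaluated Algorithm 2 numerically. Finally, our estimators are not the moment relaxation used in [1], and we do not know at what order that relaxation attains the same trade-off.

## 7 Conclusions

The constraint $R^\circ\in\mathrm{SO}(d)$ changes list-decodable estimation qualitatively. It decouples anti-concentration from the outlier rate, removes the need to certify it, and permits error proportional to the noise with a quasi-polynomial number of hypotheses. For Gaussian inliers, we determined the trade-off between list size and error up to a constant in the exponent, and attained it in polynomial time per hypothesis.

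## A Proof of Proposition 4: Noiseless Lower Bound

For a skew-symmetric $m\times m$ matrix $X$, the Cayley transform
$$Q(X)=(I+X)(I-X)^{-1}=2(I-X)^{-1}-I$$
is a rotation, and the map $Q$ is injective.

First let $M=1$. Take all measurements $(a,b)=(u-y,\,u+y)$ with $u\in[q]^m$, $y\in\mathbb Z^m$, and $\|y\|_\infty\le(m-1)q^2$. There are at most $q^m(2mq^2)^m$ of them.

Let $X$ be any of the $q^{m(m-1)/2}$ skew-symmetric matrices whose entries above the diagonal lie in $[q]$. The $q^m$ measurements with $y=Xu$ all belong to our set and satisfy $b=Q(X)a$. Their vectors $a=(I-X)u$ form an invertible linear image of $[q]^m$. A hyperplane contains at most $q^{m-1}$ points of this grid, so these inliers are $(1/q)$-anti-concentrated.

For general $M$, place a copy of this measurement set in each of $M$ orthogonal subspaces, and choose $X$ separately in each. The inlier rate is unchanged. A nonzero vector $v$ has a nonzero component in one of the subspaces. At least a fraction $1-1/q$ of the inliers in that subspace are not orthogonal to $v$, which gives the stated $\rho$. ∎

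## B Proof of Theorem 5: Noisy Contract

Call $j\in[n]$ *far* if $\|r_j\|\ge2\tau/\delta$. Call a set $S$ *good* if:

- **(G1)** $|\mathcal I\setminus S|\le\gamma t/4$;
- **(G2)** every $w\in W(S)$ gives total weight at most $\eta t$ to far measurements.

We show that voting produces a good set, and that refinement succeeds on every good set.

**Lemma A1 (Voting).** Conditioned on all $k$ pivots being inliers, $S$ is good with probability at least $1/2$.

*Proof.* Under this conditioning, the pivots are independent and uniform on $\mathcal I$.

**(i) Most inliers survive.** For independent uniform inliers $i$ and $j$, (3) gives
$$\mathbb E\langle a_i,r_j\rangle^2\le\bar c^2,\qquad \mathbb E\langle\epsilon_i,b_j\rangle^2\le\bar c^2 .$$
By (2), $\mathbb E g_{ij}^2\le4\bar c^2$, so $\mathbb P(|g_{ij}|>\tau)\le\gamma^2/256$. By Markov's inequality, the expected fraction of discarded inliers is at most $(\gamma^2/256)/(\gamma/8)=\gamma/32$. Hence (G1) fails with probability at most $1/8$.

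**(ii) Measurements aligned with the noise have small weight.** Let $\nu_j=\mathbb E_i\langle\epsilon_i,b_j\rangle^2$, and call $j$ *aligned* if $\nu_j>2\bar c^2/\eta$. For every $w\in W([n])$,
$$\sum_jw_j\nu_j=\mathbb E_i\,\epsilon_i^{\mathsf T}\Big(\sum_jw_jb_jb_j^{\mathsf T}\Big)\epsilon_i\le t\bar c^2 .$$
The aligned measurements therefore have total weight at most $\eta t/2$.

**(iii) Few other far measurements survive.** Fix $j$ that is far and not aligned. By (2), $|g_{ij}|\le\tau$ implies that either $|\langle a_i,r_j\rangle|<2\tau\le\delta\|r_j\|$ or $|\langle\epsilon_i,b_j\rangle|\ge\tau$. Thus
$$\mathbb P_i(|g_{ij}|\le\tau)\le\rho+\frac{2\bar c^2}{\eta\tau^2}=\rho+\frac{\gamma\sqrt\rho}{2}\le\sqrt\rho ,$$
where we used $\gamma\le2(1-\sqrt\rho)$.

Let $Z$ count the pivots with $|g_{ij}|>\tau$, and put $x=\rho^{1/4}/2$. Since $1-\sqrt\rho\le2(1-\rho^{1/4})$,
$$\mathbb E\,x^Z\le\big(\sqrt\rho+(1-\sqrt\rho)x\big)^k\le\rho^{k/4}.$$
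Since $\gamma\le\min(1,\ln(1/\rho))$, we also have
$$\gamma\ln(1/x)\le(\ln2+\tfrac14)\ln(1/\rho)\le\ln(1/\rho).$$
Consequently
$$\mathbb P(j\in S)=\mathbb P(Z\le\gamma k/8)\le x^{-\gamma k/8}\rho^{k/4}\le\rho^{k/8}\le\frac{\alpha\eta}8 .$$
The expected number of such survivors is at most $\eta t/8$. With probability at least $3/4$ there are at most $\eta t/2$ of them, and then (G2) follows from (ii). The total failure probability is at most $3/8$. ∎

**Lemma A2 (Residuals control the error).** If $J\subseteq\mathcal I$ and $|J|\ge(1-\gamma/2)t$, then every $d\times d$ matrix $E$ satisfies
$$\frac1t\sum_{i\in J}\|Ea_i\|\ge\frac{\gamma\delta}{2}\|E\|_F .$$

*Proof.* Assume $\|E\|_F=1$. Let $\sigma_l$ be the singular values of $E$ and $v_l$ the right singular vectors. Since $\sum_l\sigma_l^2=1$, Jensen's inequality gives
$$\|Ea\|\ge\sum_l\sigma_l^2\,|\langle a,v_l\rangle| .$$
For each $l$, at least $|J|-\rho t\ge\gamma t/2$ indices $i\in J$ satisfy $|\langle a_i,v_l\rangle|\ge\delta$. Summing over $J$ proves the claim. ∎

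**Lemma A3 (Refinement).** If $S$ is good, then $\|X-R^\circ\|_F\le D$ holds before and after every iteration of Step 3.

*Proof.* The bound holds initially because $\|R^\circ\|_F=\sqrt d$. Suppose that it holds at the start of an iteration. Then $D\ge\Delta\ge\bar c$.

By (3), $\mathbb E_i\|b_i-Xa_i\|^2\le(\bar c+D)^2\le4D^2$. Passing from $S$ to $S'$ therefore removes at most $\gamma t/4$ inliers. By (G1), the set $J=\mathcal I\cap S'$ has size at least $(1-\gamma/2)t$. By (3), its indicator vector belongs to $W(S')$.

Next we bound $\Phi_{S'}(R^\circ)$. Let $w\in W(S')$, and let $F$ be the set of far elements of $S'$. Each $j\in F$ satisfies
$$\|r_j\|\le\frac{4D}{\sqrt\gamma}+\|(X-R^\circ)a_j\| .$$
By (G2), Cauchy–Schwarz, and the constraint on $\sum_jw_ja_ja_j^{\mathsf T}$,
$$\sum_{j\in F}w_j\|(X-R^\circ)a_j\|\le\sqrt{\eta t}\,\sqrt{tD^2} .$$
The elements outside $F$ have residual below $2\tau/\delta$ and total weight at most $t$. Hence
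$$\Phi_{S'}(R^\circ)\le\frac{2\tau}\delta+\Big(\frac{4\eta}{\sqrt\gamma}+\sqrt\eta\Big)D\le\frac{2\tau}{\delta}+\frac{\gamma\delta}{8}D .$$

Let $X^+$ be the new iterate. Lemma A2 and the triangle inequality give
$$\frac{\gamma\delta}2\|X^+-R^\circ\|_F\le\frac1t\sum_{i\in J}\|b_i-X^+a_i\|+\bar c\le\Phi_{S'}(X^+)+\bar c\le\Phi_{S'}(R^\circ)+2\bar c .$$
Since $2\bar c\le\tau/(16\delta)$, we conclude that
$$\|X^+-R^\circ\|_F\le\frac{33\tau}{8\gamma\delta^2}+\frac D4\le\frac\Delta4+\frac D4\le\frac D2 .\qquad∎$$

**Proof of Theorem 5.** By Lemma A1, a repetition produces a good set with probability at least $\alpha^k/2$. Some repetition does so with probability at least $1-e^{-5}>0.99$. In that repetition, Lemma A3 gives $\|X-R^\circ\|_F<\Delta$ at termination. A rotation nearest to $X$ is then within $2\Delta$ of $R^\circ$, which is the stated bound. The loop has $O(\ln(2+d/\bar c))$ iterations. ∎

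## C Proofs of Theorem 6(a) and Corollary 7: Gaussian Upper Bounds

We use two standard facts about $t\ge Cd$ independent Gaussian vectors [15, Chapters 7–8]. Each holds with probability at least $0.99$.

- **(F1)** $\mathbb E_i\,a_ia_i^{\mathsf T}\preceq4I$.
- **(F2)** Uniformly over intersections of at most four half-spaces, empirical and Gaussian probabilities differ by $O(\sqrt{d/t})$. This is the VC inequality for a class of dimension $O(d)$.

**Proof of Theorem 6(a).** Put $\rho=K^{-1/8}\le1/2$. For a unit vector $v$, the slab $|\langle a,v\rangle|<\rho/2$ has Gaussian measure at most $\rho/2$. By (F2), it contains at most $\rho t$ inliers.

Divide all data by $3$. By (F1) and the assumption on the noise, (3) now holds. The inliers are $(\rho/6,\rho)$-anti-concentrated. Theorem 5 gives error $O(\bar c\rho^{-13/4})=O(\bar cK^{13/32})$, which is at most $K\bar c$ when $K\ge C$. Finally, $\eta\ge(\rho/192)^2$, so $k\le64\,\ell/\ln K+O(1)$ and $\ln L\le k\ell+O(1)$. ∎

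**Proof of Corollary 7.** We work with the unscaled data. Say that $R$ *fits* $j$ if $\|b_j-Ra_j\|\le6K\bar c$. Scan the list, and keep an entry if it fits at least $t/2$ measurements that no previously kept entry fits. At most $2/\alpha$ entries are kept.

Let $\hat R$ be an entry of the original list within $K\bar c$ of $R^\circ$. By (F1), its root-mean-square inlier residual is at most $3K\bar c$, so it fits at least $3t/4$ inliers. Whether or not $\hat R$ is kept, the kept entries together fit at least $t/4$ inliers. One of them, $R$, therefore fits a set $J$ of at least $\alpha t/8$ inliers. With $E=R-R^\circ$, we have $\|Ea_i\|\le7K\bar c$ for all $i\in J$.

The rotation $(R^\circ)^{\mathsf T}R$ decomposes into rotations of mutually orthogonal planes. Hence
$$E^{\mathsf T}E=\sum_ls_lP_l,\qquad \|E\|_F^2=2\sum_ls_l,$$
where $s_l\ge0$ and each $P_l$ is an orthogonal projection of rank two.

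The set $\{a:\|P_la\|^2<\alpha/25\}$ lies in an intersection of two orthogonal slabs of Gaussian measure at most $2\alpha/(25\pi)<\alpha/32$. By (F2), it contains at most $\alpha t/16\le|J|/2$ inliers. Averaging over $J$ gives
$$49K^2\bar c^2\ge\frac{\alpha}{50}\sum_ls_l=\frac{\alpha}{100}\|E\|_F^2 .\qquad∎$$

## D Proof of Theorem 6(b): Gaussian Lower Bound

The adversary rounds each inlier to a net and presents all other points of the net as outliers.

**Lemma A4 (Hiding).** Let $\bar c\le1$, and let $\pi$ be a distribution on matrices that gives mass at most $p$ to every Frobenius ball of radius $K\bar c$. Suppose that there are finite sets $N(a)\subset\mathbb R^d$ such that:

- for every $a$ and every $R$ in the support of $\pi$, some point of $N(a)$ is within $\bar c$ of $Ra$;
- $\mathbb E|N(a)|\le1/(10\alpha)$ for $a\sim\mathcal N(0,I_d)$.

Then an estimator that achieves error $K\bar c$ with probability at least $1/2$, for every matrix in the support of $\pi$ and every adversary, needs $L\ge0.4/p$.

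*Proof.* Draw $R^\circ\sim\pi$ independently of $a_1,\dots,a_t$. By Markov's inequality, $\sum_i|N(a_i)|\le n$ with probability at least $0.9$.

On this event, the adversary presents all pairs $(a_i,b)$ with $b\in N(a_i)$ in a fixed order, padded with copies of $(0,0)$. This is a valid instance, and it is independent of $R^\circ$. The estimator therefore succeeds with probability at most $0.1+Lp$. ∎

We now prove the theorem, assuming $K\ge27000$.

**Case 1: $\ell<20\ln K$.** Since $2^{d-1}\ge1/\alpha$, there are $\lfloor1/\alpha\rfloor$ diagonal sign matrices of determinant one. Their mutual distances are at least $2\sqrt2>2K\bar c$. The adversary presents $(a_i,Ra_i)$ for every inlier $i$ and every one of these matrices $R$, and pads with zeros. The data do not reveal which matrix is $R^\circ$, so
$$L\ge\tfrac12\lfloor1/\alpha\rfloor\ge\alpha^{-1/2}.$$
This suffices because $\ell+\ell^2/\ln K\le21\ell$.

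**Case 2: $\ell\ge20\ln K$.** Set
$$m=\Big\lfloor\frac{\ln(1/(10\alpha))}{2\ln K}\Big\rfloor,\qquad h=\frac{K^2\bar c}{35m}.$$
Then $2\le\ell/(3\ln K)\le m\le d$ and $6h\sqrt m\le1$.

**(i) The distribution $\pi$.** Let $X=h(G-G^{\mathsf T})/\sqrt2$, where $G$ is an $m\times m$ standard Gaussian matrix. The $s=m(m-1)/2\ge m^2/4$ entries of $X$ above the diagonal are independent $\mathcal N(0,h^2)$.

Since $\mathbb E\|G\|\le2\sqrt m$ [15, Chapter 7], the event $\|X\|\le6h\sqrt m$ has probability at least $1/2$. Let $\pi$ be the law of $Q(X)\oplus I_{d-m}$ conditioned on this event, where $Q$ is the Cayley transform of Appendix A.

**(ii) The nets are small.** We have $\|Q(X)-I\|=\|2X(I-X)^{-1}\|\le12h\sqrt m$. Let $a'$ consist of the first $m$ coordinates of $a$. For every $R$ in the support of $\pi$, the point $Ra$ lies in a fixed $m$-dimensional ball centered at $a$, of radius $12h\sqrt m\,\|a'\|$. By the volumetric bound, this ball has a $\bar c$-net $N(a)$ with
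$$|N(a)|\le\big(1+24h\sqrt m\,\|a'\|/\bar c\big)^m .$$
Moreover,
$$\mathbb E\|a'\|^m\le\big(\mathbb E\|a'\|^{2m}\big)^{1/2}=\big(m(m+2)\cdots(3m-2)\big)^{1/2}\le(2m)^{m/2}.$$
Minkowski's inequality now gives
$$\mathbb E|N(a)|\le\Big(1+\frac{24\sqrt2}{35}K^2\Big)^m\le K^{2m}\le\frac1{10\alpha}.$$

**(iii) Balls have small mass.** For skew-symmetric $X,X'$ of operator norm at most $1$,
$$X-X'=\tfrac12(I-X)\big(Q(X)-Q(X')\big)(I-X'),$$
and $\|I-X\|,\|I-X'\|\le\sqrt2$. Hence $\|X-X'\|_F\le\|Q(X)-Q(X')\|_F$.

The matrices $X$ that map into a given ball of radius $K\bar c$ therefore have Frobenius diameter at most $2K\bar c$. Their upper-triangular entries lie in a ball of radius $\sqrt2K\bar c$ in $\mathbb R^s$. The Gaussian density is at most $(2\pi h^2)^{-s/2}$, and the unit ball in $\mathbb R^s$ has volume at most $(2\pi e/s)^{s/2}$. Allowing a factor $2$ for the conditioning, the mass of the ball is at most
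$$2\Big(\frac{2eK^2\bar c^2}{sh^2}\Big)^{s/2}\le2\Big(\frac{8e\cdot35^2}{K^2}\Big)^{s/2}\le2K^{-m^2/8}.$$

Lemma A4 yields $L\ge K^{m^2/8}/5$, and so
$$\ln L\ge\frac{\ell^2}{72\ln K}-\ln5\ge\frac{\ell^2}{100\ln K}.$$
In this case $\ell\le\ell^2/\ln K$, which completes the proof. ∎

## E Proof of Proposition 8: Unconstrained Unknown

Let $e_1,\dots,e_d$ be the standard basis.

(a) Take all pairs $(a,\,a+ye_1)$ with $a\in[q]^d$ and $y\in[q]$. For each $l\in[d]$, the matrix $I+e_1e_l^{\mathsf T}$ fits exactly one pair for every $a$. Its inliers form a $1/q$ fraction of the measurements and are $(1/q)$-anti-concentrated.

(b) Let $M$ be the minimum in the statement; we may assume $M\ge1$. Let $\pi$ be uniform on the matrices $I+2K\bar c\,e_1e_l^{\mathsf T}$, $l\in[M]$. They are more than $2K\bar c$ apart, so we may take $p=1/M$. Let
$$N(a)=\Big\{a+2\bar cz\,e_1:\ z\in\mathbb Z,\ |z|\le K\max_{l\le M}|\langle a,e_l\rangle|+\tfrac12\Big\}.$$
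These sets have the required covering property, and
$$\mathbb E|N(a)|\le2K\sqrt{2\ln(2M)}+2\le\frac1{20\alpha}+2\le\frac1{10\alpha}.$$
Lemma A4 gives $L\ge0.4M$. ∎
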